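\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bbm,mathpazo}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\mcl}{\mathcal}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opnorm}[1]{\norm{#1}_{\mathrm{op}}}
\newcommand{\trnorm}[1]{\norm{#1}_{\mathrm{Tr}}}
\newcommand{\sepnorm}[1]{\norm{#1}_{\mathrm{sep}}}
\newcommand{\witnorm}[1]{\norm{#1}_{\mathrm{wit}}}
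\newcommand{\injnorm}[1]{\norm{#1}_{\mathrm{inj}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\SEP}{SEP}
\DeclareMathOperator{\Wit}{Wit}
\DeclareMathOperator{\conv}{conv}

\title{Online learning of separable states\\ against entanglement witnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A state of $n$ qubits can be learned online with regret $O(\sqrt{nT})$ over $T$ rounds.
Bansal, George, Ghosh, Sikora and Zheng studied the same task for many pairs of quantum objects and co-objects, and observed that the most general co-objects for separable states are entanglement witnesses.
We prove that this pair admits no regret bound of the form $\mathrm{poly}(n)\sqrt{T}$.
With $\sqrt n$ parties of $\sqrt n$ qubits each, every learner has regret $n^{\Omega(\log n)}\sqrt T$ for large $T$.
Already for two parties, the rate $\sqrt{nT}$ becomes $\Omega(n\sqrt T)$.
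When there are at least as many parties as qubits per party, we determine exactly when a polynomial bound exists: if and only if the local dimension is polynomial in $n$.
The proof stores $m$ unit vectors of dimension $q$ in $\log_2 q+O(m)$ qubits, and uses witnesses to apply this encoding recursively.
It follows that no regularizer of polynomial diameter satisfies a Pinsker inequality for witnesses, and that the matrix Azuma inequality has no extension to tensors with a loss polynomial in the order and the logarithm of the dimension.
A similar recursion gives a lower bound for learning a channel that is used several times.
\end{abstract}

\section{Introduction}

Reconstructing an unknown state of $n$ qubits takes exponentially many copies of it \cite{HHJ17}.
Predicting its measurement statistics is far easier.
At constant accuracy, $O(n)$ training examples suffice when the measurements come from a fixed distribution \cite{Aar07}.
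When an adversary picks the measurements, a learner can still keep its regret over $T$ rounds down to $O(\sqrt{nT})$ \cite{ACH18}.
Behind both results is a limit on storage: $n$ qubits hold only $O(n)$ individually recoverable bits, even if the reader of each bit is told all the earlier ones \cite{ANTV02}.

Bansal, George, Ghosh, Sikora and Zheng \cite{BGG24} examined how far online learning extends beyond states and measurements.
In their framework an unknown \emph{object} is probed by \emph{co-objects}, and for separable states they name two choices of co-object \cite[Section~3.1]{BGG24}.
With ordinary effects, the regret is again $O(\sqrt{nT})$.
The other choice is the full set of operators that assign a probability to every separable state, which they call \emph{entanglement witnesses}.
Their general theorem covers this case too, but its bound is proportional to the operator norm of a witness, which can be exponential in $n$.

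One might expect this factor to be an artifact of the analysis.
The values to be predicted lie in $[0,1]$, and each factor of a product state is easy to learn.
Moreover, a measurement made of witnesses cannot perfectly distinguish more than $2^n$ separable states \cite[Proposition~1]{PNL23}.
We show that the factor nevertheless cannot be replaced by any polynomial in $n$.
Thus, when each set of states is tested by all of its co-objects, separable states are superpolynomially harder to learn than arbitrary states.

\subsection{Online learning and its application to separable states}

Let $\mcl K$ be a compact convex set of objects and $\mcl E$ a set of co-objects.
In round $t$ the learner selects $\omega_t\in\mcl K$.
The adversary reveals $E_t\in\mcl E$ and a convex $1$-Lipschitz function $\ell_t:\R\to\R$.
The regret is
\begin{equation}
 \mcl R_T=\sum_{t=1}^T\ell_t(\inner{E_t}{\omega_t})-\min_{\varphi\in\mcl K}\sum_{t=1}^T\ell_t(\inner{E_t}{\varphi})\ .
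\end{equation}
We write $\mcl R_T^*$ for the minimax regret, that is, the infimum over possibly randomized learners of the worst-case expected regret.
The learner knows $T$ and has unlimited computational power.

\subsubsection{Related work}

The closest work is \cite{BGG24}, which extends the regularized-follow-the-leader analysis of \cite{ACH18}.
Tight rates for states under restricted families of effects appear in \cite{BL26}.
Raza, Caro, Eisert and Khatri \cite{RCEK24} study structured channels and multi-time processes, including tests that use a channel several times.
Sarkar \cite{Sar26} finds the optimal regret against deviations given by channels, and Wang \cite{Wan26} determines the sequential capacity of processes with fixed memory.
The co-objects in these four papers are physical tests.

Separable states paired with witnesses are known in quantum foundations as the minimal tensor product of quantum systems.
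Patra et al.\ \cite{PNL23} show that this composition violates information causality.
We know of no earlier regret lower bound for it that exceeds the order $\sqrt{nT}$ inherited from classical experts.

Regret for linear losses is governed by martingale type \cite{Pis75,SST11}, and the norm relevant to witnesses is an injective tensor norm.
Bandeira, Gopi, Jiang, Lucca and Rothvoss \cite{BGJ24} study random signed sums of fixed tensors in this norm, and leave the dependence on the dimension open in the Euclidean case.
Bri\"et, Naor and Regev \cite{BNR12} use locally decodable codes to store a superlogarithmic number of bits in tensor products of three $\ell_p$ spaces.
Their condition $1/p_1+1/p_2+1/p_3\le1$ excludes three Hilbert spaces.

\subsubsection{Our setting}

There are $r$ parties, each of dimension $d\ge2$, so the number of qubits is $n=r\log_2d$.
The objects and co-objects are
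\begin{align}
 \SEP(r,d)&=\conv\{\rho_1\otimes\cdots\otimes\rho_r:\rho_i\text{ a density operator on }\C^d\}\ ,\\
 \Wit(r,d)&=\{E\text{ Hermitian}:0\le\inner E\sigma\le1\text{ for all }\sigma\in\SEP(r,d)\}\ .
\end{align}
We measure the difficulty of this pair by
\begin{equation}
 \Lambda(r,d)=\sup_{T\ge1}\ (\mcl R_T^*)^2/T\ ,
\end{equation}
the least number for which regret $\sqrt{\Lambda T}$ is achievable at every horizon.

The bound of \cite[Theorem~1.2]{BGG24} reads $\Lambda\le16\,C^2\,r\ln d$, where $C$ is the largest operator norm in $\Wit(r,d)$.
The operator $\sum_{i,j}e_ie_j^*\otimes e_ie_j^*$ belongs to $\Wit(2,d)$ and has norm $d$.
Its tensor powers give $C\ge2^{n/2}$ for even $r$.

\subsection{Main results}

Our main result is the following lower bound, which is proved in Section~\ref{sec:main}.

\begin{theorem}[Superpolynomial regret]\label{thm:main}
Let $r\ge1$ and $d\ge2$, and put
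\begin{equation}\label{eq:N}
 h=\lfloor\log_2r\rfloor+1\ ,\qquad N=\left\lfloor\frac{\log_2d}{18h^2}\right\rfloor^{h}\ .
\end{equation}
For $\mcl K=\SEP(r,d)$, $\mcl E=\Wit(r,d)$ and every $T\ge1$,
\begin{equation}
 \mcl R_T^*\ge\frac1{16}\min\{T,\sqrt{NT}\}\ .
\end{equation}
In particular, $\Lambda(r,d)\ge n^{(1/4-o(1))\log_2n}$ when $r=\log_2d=\sqrt n$.
\end{theorem}

The bound also holds for learners that see $E_t$ first and may predict any number in $[0,1]$.
For one party it recovers the familiar order $\Lambda=\Omega(\log d)$.
Each doubling of the number of parties contributes another factor of $\log d$, so that $\Lambda(2,d)=\Omega(\log^2d)$ and $\Lambda(4,d)=\Omega(\log^3d)$.

A pure product state has $O(rd)$ parameters, which gives a polynomial regret bound when $d$ is polynomial in $n$.
Our second result shows that, with many parties, this is the only case in which such a bound exists.

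\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For all $r$ and $d$ we have $\Lambda(r,d)\le48\,rd\ln(9r)$.
There are absolute constants $\beta\ge2$ and $c>0$ such that, if $r\ge\beta$ and $d\ge r^a$ for a real $a\ge11$, then
\begin{equation}\label{eq:dich}
 \Lambda(r,d)\ge\frac1{256}\,r^{\,c\ln\lfloor a/11\rfloor}\ .
\end{equation}
Consequently, along any sequence of pairs with $r\ge\max\{2,\log_2d\}$,
\begin{equation}
 \Lambda(r,d)\le n^{O(1)}\quad\text{if and only if}\quad d\le n^{O(1)}\ .
\end{equation}
\end{theorem}

Both lower bounds come from storing many bits in a separable state.
There are two obstacles to doing so.

\paragraph{Challenge \#1: A single party holds few bits.}
If the states of all parties but one are fixed, a witness becomes an ordinary effect on the remaining party.
That party then holds only $O(\log d)$ bits.
Any larger capacity has to come from several parties being unknown at once.

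\paragraph{Solution \#1: Stacking vectors.}
We store vectors in place of bits.
Lemma~\ref{lem:stack} puts unit vectors $u_1,\dots,u_m\in\R^q$ into one pure state of $\log_2q+O(m)$ qubits.
Given $u_1,\dots,u_{j-1}$, a linear map that sends all states into the Euclidean unit ball returns, on average, a constant multiple of $u_j$.
A measurement can only test one direction of this vector, so the usual storage bound is respected.
A witness, however, can combine the vectors returned by \emph{two} parties into $u_ju_j\T$.
This is a new pure state, and it may itself be a stack.
Two parties therefore behave like $m$ consecutive single parties, each only $O(m)$ qubits smaller, and the construction can be repeated.

\paragraph{Challenge \#2: The signal decays.}
Each repetition squares the factor by which the vectors have shrunk.
A constant loss per level leaves a signal that is exponentially small in the number of parties.

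\paragraph{Solution \#2: Two ways of keeping the signal.}
For Theorem~\ref{thm:main} we make the stack nearly lossless, paying $O(\log r)$ qubits per vector.
This is too expensive near the threshold in Theorem~\ref{thm:dichotomy}.
There we accept a constant loss and undo it after each level, with an amplifier whose cost is independent of all dimensions (Lemma~\ref{lem:amplify}).

\subsubsection{Further lower bounds}

Section~\ref{sec:applications} gives the following applications.
Here $N$ is as in \eqref{eq:N}.

\paragraph{Example \#1: Mistakes.}
Even when the feedback is consistent with one separable state, a learner can be forced to make $N$ consecutive errors of constant size.

\paragraph{Example \#2: Pinsker inequalities and tensor martingales.}
The analysis in \cite{BGG24} combines a Pinsker inequality with a bound on the diameter of the regularizer.
Every regularizer with a Pinsker inequality in the norm defined by witnesses has range $\Omega(N)$.
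Likewise, an Azuma inequality for the injective norm of tensors of order $2r$ must lose a factor $\Omega(\sqrt N)$.

\paragraph{Example \#3: Quantum channels.}
A similar recursion works with physical co-objects.
Suppose that each test uses an unknown $d$-dimensional channel $k$ times.
For classical channels the regret is $O(\sqrt{kdT\log d})$.
For quantum channels, there is no bound of the form $\mathrm{poly}(k,\log d)\sqrt{dT}$.

\subsubsection{Limitations and future work}

We do not determine the order of $\Lambda(r,d)$.
Our lower bound is quasipolynomial in $n$, while our upper bound is linear in $d$.
In particular, we leave open whether $\Lambda(2,d)$ is polylogarithmic in $d$.
Our witnesses depend on earlier rounds, so the results give no new lower bound for independent examples or for the sums of fixed tensors in \cite{BGJ24}.
Finally, although the expectation of a witness can be estimated from many copies, it need not be the probability of an outcome of a single-copy measurement.

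\subsection{Regret analysis}

For $z\in\{\pm1\}^N$, write $z_{<t}=(z_1,\dots,z_{t-1})$.
A \emph{tree of depth $N$ and margin $\varepsilon$} for $(\mcl K,\mcl E)$ consists of objects $\sigma_z\in\mcl K$ for $z\in\{\pm1\}^N$ and co-objects $E_y\in\mcl E$ for sign strings $y$ of length less than $N$, such that
\begin{equation}\label{eq:tree}
 z_t\left(\inner{E_{z_{<t}}}{\sigma_z}-\tfrac12\right)\ge\varepsilon\qquad\text{for all }z\text{ and }t\ .
\end{equation}
Algorithm~\ref{alg} is the standard way of turning such a tree into an adversary \cite{BPS09,RST15}.

\begin{algorithm}[H]
\caption{Adversary from a tree of depth $N$}\label{alg}
\begin{algorithmic}[1]
\State Set $N'\gets\min\{N,T\}$ and $\tau\gets\lfloor T/N'\rfloor$.
\For{$j\gets1$ \textbf{to} $N'$}
 \State For $\tau$ rounds, play $E_{z_{<j}}$ and $\ell_t(x)=-\theta_t(x-\frac12)$, with fresh uniform signs $\theta_t$.
 \State Let $S_j$ be the sum of these signs. Set $z_j\gets1$ if $S_j\ge0$, and $z_j\gets-1$ otherwise.
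\EndFor
\State Play the zero loss in all remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:tree}
A tree of depth $N$ and margin $\varepsilon$ implies $\mcl R_T^*\ge\frac\varepsilon2\min\{T,\sqrt{NT}\}$.
\end{lemma}

The short proof is in Appendix~\ref{app:regret}.
Our task is thus to build deep trees.
For Hermitian $W$, let $\sepnorm W=\max\{|\inner W\sigma|:\sigma\in\SEP(r,d)\}$.
Then $(\id+W)/2\in\Wit(r,d)$ exactly when $\sepnorm W\le1$.

\begin{definition}
A \emph{witness code} of length $N$ for $(r,d)$ consists of states $\sigma_z\in\SEP(r,d)$ and Hermitian operators $W_y$ with $\sepnorm{W_y}\le1$, indexed as above, such that
\begin{equation}\label{eq:code}
 \left|\inner{W_{z_{<t}}}{\sigma_z}-\frac{z_t}2\right|<\frac18\qquad\text{for all }z\text{ and }t\ .
\end{equation}
\end{definition}

With $E_y=(\id+W_y)/2$, a witness code is a tree of margin $3/16$.
The technical part of the paper establishes the next statement.

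\begin{proposition}\label{prop:codes}
There is an absolute constant $\beta\ge2$ with the following property.
For positive integers $h$ and $m$, a witness code of length $m^h$ for $(r,d)$ exists if
\begin{itemize}
 \item[(a)] $r\ge2^{h-1}$ and $d\ge2^{18h^2m}$, or
 \item[(b)] $r\ge\beta^h$ and $d\ge2^{11hm}$.
\end{itemize}
\end{proposition}

We first construct codes that store vectors and use shared randomness.
Section~\ref{sec:stack} gives such a code for one party.
Section~\ref{sec:compose} multiplies its length by $m$ at the price of doubling the number of parties, and Section~\ref{sec:amplify} restores the signal.
After $h$ levels the stored vectors have dimension one, so they are signs.
Section~\ref{sec:main} removes the randomness and completes the proofs.

\section{Preliminaries}

\subsection{Linear algebra notation and terminology}

We write $\Herm(\mcl X)$ for the real vector space of Hermitian operators on $\mcl X$, with inner product $\inner XY=\Tr(XY)$.
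The Euclidean, operator and trace norms are $\norm\cdot$, $\opnorm\cdot$ and $\trnorm\cdot$, and $e_i$ denotes a standard basis vector.
If $O$ is a uniformly random $p\times p$ signed permutation matrix, then every real $p\times p$ matrix $X$ satisfies
\begin{equation}\label{eq:twirl}
 \E\,OXO\T=\E\,O\T XO=\frac{\Tr X}{p}\,\id\ .
\end{equation}
Indeed, the signs remove the off-diagonal entries and the permutation averages the diagonal.

\subsection{Vector codes and their properties}

A \emph{decoder} for $(r,d)$ is a linear map $\mcl A:\Herm((\C^d)^{\otimes r})\to\R^q$ such that $\norm{\mcl A(\sigma)}\le1$ for all $\sigma\in\SEP(r,d)$.

\begin{definition}\label{def:vector}
An \emph{$(r,d,N,q,\gamma)$-code} has a random seed $\lambda$ with a fixed, finitely supported distribution.
For every value of $\lambda$ and every sequence $u=(u_1,\dots,u_N)$ of unit vectors in $\R^q$, it specifies a state $\sigma_{\lambda,u}\in\SEP(r,d)$ and decoders $\mcl A_{\lambda,u_{<t}}$ with values in $\R^q$.
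The $t$th decoder depends only on $\lambda$ and $u_1,\dots,u_{t-1}$, and
\begin{equation}\label{eq:vector}
 \E_\lambda\,\mcl A_{\lambda,u_{<t}}(\sigma_{\lambda,u})=\gamma\,u_t\qquad\text{for all }u\text{ and }t\ .
\end{equation}
\end{definition}

We call $\gamma>0$ the \emph{signal}.
It can always be decreased by scaling the decoders.
A map of several arguments is \emph{multiaffine} if it is affine in each one separately.
Such a map commutes with taking expectations of independent arguments.
The next lemma is the point at which witnesses are more powerful than measurements.

\begin{lemma}\label{lem:combine}
Let $\mcl A_1,\dots,\mcl A_s$ be decoders for $(r,d)$ with values in $\R^p$.
Let $M:(\R^p)^s\to\R^q$ be multiaffine, with norm at most $1$ whenever all its arguments have norm at most $1$.
Then there is a decoder $M[\mcl A_1,\dots,\mcl A_s]$ for $(sr,d)$ that maps
\begin{equation}\label{eq:combine}
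 \sigma_1\otimes\cdots\otimes\sigma_s\longmapsto M(\mcl A_1(\sigma_1),\dots,\mcl A_s(\sigma_s))
\end{equation}
for all $\sigma_1,\dots,\sigma_s\in\SEP(r,d)$.
\end{lemma}

\begin{proof}
Write $M=\sum_IM_I$, where $I$ runs over subsets of $\{1,\dots,s\}$ and $M_I$ is multilinear in the arguments indexed by $I$ and independent of the others.
The expression
\[
 \sum_IM_I\big((\mcl A_i(X_i))_{i\in I}\big)\prod_{i\notin I}\Tr X_i
\]
is multilinear in the Hermitian operators $X_1,\dots,X_s$.
Since $\Herm(\mcl X^{\otimes s})$ is the real tensor power of $\Herm(\mcl X)$, it defines a linear map satisfying \eqref{eq:combine}.
This map has norm at most $1$ at product states, and hence at all separable states by convexity.
\end{proof}

\section{Quantum applications}\label{sec:applications}

In the first two subsections we fix a witness code of length $N$ for $(r,d)$, such as one supplied by Proposition~\ref{prop:codes}.

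\subsection{Mistakes when learning a fixed separable state}

For effects, feedback of accuracy $\varepsilon/3$ allows a learner to make only $O(n/\varepsilon^2)$ predictions that err by more than $\varepsilon$ \cite{ACH18}.
This guarantee fails for witnesses.

\begin{corollary}[Mistake lower bound]
Against any learner, an adversary can present $N$ witnesses $E_t$ and feedback values $b_t$ so that the following holds for some separable state $\sigma$.
Every $b_t$ is within $1/16$ of $\inner{E_t}\sigma$, and every prediction differs from $\inner{E_t}\sigma$ by more than $3/16$.
\end{corollary}

\begin{proof}
Present $E_t=(\id+W_{z_{<t}})/2$.
Set $z_t=-1$ if the prediction is at least $1/2$, and $z_t=1$ otherwise.
Return $b_t=1/2+z_t/4$.
Both claims follow from \eqref{eq:code} with $\sigma=\sigma_z$.
\end{proof}

\subsection{Pinsker inequalities and tensor martingales}

Let $\witnorm X=\max\{\inner WX:\sepnorm W\le1\}$.
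This norm is to witnesses what the trace norm is to effects.
A Pinsker inequality for a differentiable regularizer $R$ would say that its Bregman divergence is at least $\frac12\witnorm{\rho-\sigma}^2$.
Applying this between each of two states and their midpoint gives
\begin{equation}\label{eq:midpoint}
 \frac{R(\rho)+R(\sigma)}2-R\Big(\frac{\rho+\sigma}2\Big)\ge\frac18\witnorm{\rho-\sigma}^2\ .
\end{equation}

\begin{corollary}[Diameter of a regularizer]
If $R:\SEP(r,d)\to\R$ satisfies \eqref{eq:midpoint} for all $\rho$ and $\sigma$, then $\sup R-\inf R\ge N/16$.
\end{corollary}

\begin{proof}
Let $\bar\sigma_y$ be the average of $\sigma_z$ over all $z$ that begin with $y$.
It is the midpoint of $\bar\sigma_{(y,1)}$ and $\bar\sigma_{(y,-1)}$.
Testing with $W_y$ shows that these two states are at distance at least $3/4$.
By \eqref{eq:midpoint}, the value of $R$ at one of them exceeds $R(\bar\sigma_y)$ by at least $9/128\ge1/16$.
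Start from the empty string and repeat this step $N$ times.
\end{proof}

The injective norm $\injnorm A$ of a real tensor is the maximum of its multilinear form over unit vectors.
Consider a sum $\sum_{t\le N}z_tA_{z_{<t}}$ with uniform signs $z_t$ and $\injnorm{A_y}\le1$.
For $d\times d$ matrices, its expected norm is $O(\sqrt{N\log d})$ \cite{Tro12}.
For tensors, there may be almost no cancellation for much longer.

\begin{corollary}[Tensor martingales]
There are tensors $A_y$ of order $2r$ on $\R^{2d}$, with $\injnorm{A_y}\le1$, such that
\begin{equation}
 \Big\lVert\sum_{t=1}^Nz_tA_{z_{<t}}\Big\rVert_{\mathrm{inj}}\ge\frac{3N}8\qquad\text{for every }z\in\{\pm1\}^N\ .
\end{equation}
\end{corollary}

\begin{proof}
Identify $\R^{2d}$ with $\C^d$.
To a Hermitian $W$ associate the real multilinear form
\[
 A(x_1,x_1',\dots,x_r,x_r')=\Big\langle W,\ \bigotimes_{i=1}^r\frac{x_i(x_i')^*+x_i'x_i^*}2\Big\rangle\ .
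\]
For unit vectors, each factor is Hermitian with trace norm at most $1$.
Its spectral decomposition gives $\injnorm A\le\sepnorm W$, and taking $x_i'=x_i$ gives equality.
Thus $W\mapsto A$ is a linear isometry.
Finally, $\inner{\sum_tz_tW_{z_{<t}}}{\sigma_z}\ge3N/8$ by \eqref{eq:code}.
\end{proof}

\subsection{Learning a channel that is used several times}

Let $\mcl K$ be the convex hull of the operators $J^{\otimes k}$, where $J$ is the Choi matrix of a channel on $\C^d$.
Let $\mcl E$ be the set of $k$-turn measuring co-strategies \cite{GW07,BGG24}.
The number $\inner E{J^{\otimes k}}$ is the acceptance probability of a circuit that calls the channel $k$ times.
A classical channel is a mixture of $d^d$ deterministic ones, so Lemma~\ref{lem:finite} gives regret at most $2\sqrt{kdT\ln d}$ over classical channels.

\begin{theorem}[Online learning of a channel with $k$ uses]
Let $1\le h\le w$ be integers, and let $d=2^{w+1}$ and $k=2^{h-1}$.
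Then
\begin{equation}
 \mcl R_T^*\ge\frac14\min\{T,\sqrt{NT}\}\ ,\qquad\text{where}\quad N=\binom wh2^{w-h}\ge\frac d2\Big(\frac w{2h}\Big)^h\ .
\end{equation}
In particular, $N\ge d\,w^{(1-o(1))\log_2w}$ when $k=w$.
\end{theorem}

\begin{proof}
Put $N(w,h)=\binom wh2^{w-h}$ for all $w,h\ge0$.
For $h\ge1$ we construct $w$-qubit unitaries $U_z$, indexed by strings of length $N(w,h)$, with the following property.
Given $z_{<t}$, a circuit with at most $2^{h-1}$ calls in total to $U_z$ and $U_z^*$ outputs $z_t$ with certainty.
The calls are not controlled.
We use induction on $w$, and there is nothing to prove for $w=0$.

For $w\ge1$ we have $N(w,h)=N(w-1,h-1)+2N(w-1,h)$.
Split $z$ into three blocks accordingly.
Let $A$ and $B$ be the unitaries assigned to the second and third blocks by the construction for $(w-1,h)$.
We set
\[
 U_z=(A\oplus B)\,V\ ,
\]
where the direct sum is controlled by the first qubit and $V$ depends only on the first block.
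Factorizations of this kind are familiar from circuit synthesis \cite{SBM06}.
Once $V$ is known, one call implements $U_zV^*=A\oplus B$ or its inverse.
Hence the second and third blocks can be read within the allowed number of calls.

It remains to choose $V$ and read the first block.
Let $X$, $Z$ and $H$ be the Pauli and Hadamard gates.
If $h=1$, regard the block as a function $f:\{0,1\}^{w-1}\to\{0,1\}$ and let $V=\sum_xX^{f(x)}\otimes e_xe_x^*$.
Measuring the first qubit of $U_z(e_0\otimes e_x)$ gives $f(x)$.
If $h\ge2$, let $C$ be the unitary assigned to the block by the construction for $(w-1,h-1)$, and let $V=(H\otimes\id)(\id\oplus C)$.
The unknown $A\oplus B$ commutes with $Z\otimes\id$, so
\[
 U_z^*(Z\otimes\id)U_z=\begin{bmatrix}0&C\\C^*&0\end{bmatrix}\ .
\]
Thus two calls implement $C$ or $C^*$, and the first block can be read with $2\cdot2^{h-2}$ calls.

Finally, one use of the unitary channel of $U_z\oplus U_z^*$ on $\C^d$ implements either kind of call.
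The circuits form a tree of depth $N(w,h)$ and margin $1/2$, and Lemma~\ref{lem:tree} applies.
\end{proof}

\section{Stacking vectors in one state}\label{sec:stack}

For an integer $b\ge1$, set
\begin{equation}\label{eq:parameters}
 g=b^2+2\ ,\qquad\delta=\Big(\frac b{b+3}\Big)^2\ .
\end{equation}
We need a large linear space of contractions that preserve a fraction $\delta$ of the squared length on average.
Its existence is a form of the Dvoretzky phenomenon for the operator norm \cite{FLM77,AS17}.
Appendix~\ref{app:tensor} contains a proof.

\begin{lemma}\label{lem:tensor}
For $1\le q\le p$, there is a linear map $G$ from $\R^q$ to the real $b^2p\times p$ matrices such that $\opnorm{G(v)}\le\norm v$ for all $v$, and $\sum_{i=1}^q\Tr(G(e_i)\T G(e_i))=\delta qp$.
\end{lemma}

\begin{lemma}[Stacking]\label{lem:stack}
For all $m,q\ge1$ there is a finitely supported seed $\mu$ with the following property.
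To each value of $\mu$ and each sequence $u=(u_1,\dots,u_m)$ of unit vectors in $\R^q$, one can assign a unit vector $x_{\mu,u}\in\R^{g^mq}$ and linear maps $H_{\mu,u_{<j}}$ from $\R^q$ to the real symmetric matrices of size $g^mq$.
The $j$th map depends only on $\mu$ and $u_{<j}$, and for all $v\in\R^q$,
\begin{equation}\label{eq:stack}
 \opnorm{H_{\mu,u_{<j}}(v)}\le\norm v\ ,\qquad
 \E_\mu\ x_{\mu,u}\T H_{\mu,u_{<j}}(v)\,x_{\mu,u}=\delta\inner v{u_j}\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $p_j=g^{m-j}q$ for $0\le j\le m$.
The seed consists of independent uniform signed permutation matrices $P_j$ of size $q$ and $O_j$ of size $p_j$, for $1\le j\le m$.
Let $G_j(v)=G(P_jv)$, where $G$ is given by Lemma~\ref{lem:tensor} with $p=p_j$.
Applying \eqref{eq:twirl} to the Gram matrix of $G(e_1),\dots,G(e_q)$ gives
\begin{equation}\label{eq:gram}
 \E\,\Tr\big(G_j(v')\T G_j(v)\big)=\delta\,p_j\inner{v'}v\qquad\text{for all }v,v'\in\R^q\ .
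\end{equation}

We first describe the encoding.
The matrix $K_j=G_j(u_j)$ is a contraction, so we may define
\begin{equation}
 J_j=\frac1{\sqrt2}\begin{bmatrix}\id\\K_j\\(\id-K_j\T K_j)^{1/2}\end{bmatrix}O_j\ .
\end{equation}
Its three blocks have $p_j$, $b^2p_j$ and $p_j$ rows, and $J_j\T J_j=\id$.
Hence $J_j$ is an isometry from $\R^{p_j}$ to $\R^{p_{j-1}}$.
Set
\[
 x_{m+1}=e_1\in\R^q\ ,\qquad x_j=J_jx_{j+1}\ ,\qquad x_{\mu,u}=x_1\ .
\]

For the decoding, let $V_j=J_1\cdots J_{j-1}$, with $V_1=\id$.
This isometry depends only on $\mu$ and $u_{<j}$, and $V_j\T x_1=x_j$.
Define
\begin{equation}
 H_{\mu,u_{<j}}(v)=V_j\begin{bmatrix}0&G_j(v)\T&0\\G_j(v)&0&0\\0&0&0\end{bmatrix}V_j\T\ .
\end{equation}
Its operator norm is $\opnorm{G_j(v)}\le\norm v$.
With $\xi=O_jx_{j+1}$, we obtain
\begin{equation}\label{eq:value}
 x_1\T H_{\mu,u_{<j}}(v)\,x_1=\xi\T G_j(u_j)\T G_j(v)\,\xi\ .
\end{equation}
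Neither $G_j$ nor the unit vector $x_{j+1}$ depends on $O_j$.
By \eqref{eq:twirl}, averaging over $O_j$ replaces $\xi\xi\T$ by $\id/p_j$.
Averaging next over $P_j$ and using \eqref{eq:gram}, we find that \eqref{eq:value} has mean $\delta\inner v{u_j}$.
\end{proof}

\begin{corollary}\label{cor:base}
For all $m,q\ge1$ there is a $(1,g^mq,m,q,\delta)$-code.
\end{corollary}

\begin{proof}
Use the state $x_{\mu,u}x_{\mu,u}\T$, and define the $j$th decoder by $\inner v{\mcl A(X)}=\inner{H_{\mu,u_{<j}}(v)}X$ for all $v$.
The first part of \eqref{eq:stack} gives $\norm{\mcl A(\rho)}\le1$ for every density operator $\rho$.
The second part gives \eqref{eq:vector}.
\end{proof}

\section{Composing codes}\label{sec:compose}

A stack is itself a unit vector, so it can be one of the vectors stored by another code.
Reading it requires two copies.

\begin{lemma}[Composition]\label{lem:compose}
If an $(r,d,N,g^mq,\gamma)$-code exists, then so does a $(2r,d,mN,q,\delta\gamma^2)$-code.
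\end{lemma}

\begin{proof}
The new seed consists of a seed $\mu$ from Lemma~\ref{lem:stack} and two seeds $\lambda,\lambda'$ of the given code, all independent.
Split the $mN$ input vectors into consecutive blocks $u^{(1)},\dots,u^{(N)}$ of length $m$.
Let $y_i=x_{\mu,u^{(i)}}$ be the stack of the $i$th block, and let $y=(y_1,\dots,y_N)$.
The new state is $\sigma_{\lambda,y}\otimes\sigma_{\lambda',y}$, which lies in $\SEP(2r,d)$.

Consider position $j$ of block $i$.
Define a bilinear map $M$ with values in $\R^q$ by
\[
 \inner v{M(x,x')}=x\T H_{\mu,u^{(i)}_{<j}}(v)\,x'\qquad\text{for all }v\in\R^q\ .
\]
By \eqref{eq:stack}, $\norm{M(x,x')}\le\norm x\norm{x'}$.
Lemma~\ref{lem:combine} therefore gives a decoder $M[\mcl A_{\lambda,y_{<i}},\mcl A_{\lambda',y_{<i}}]$.
The vectors $y_{<i}$ are determined by $\mu$ and the earlier blocks.
So this decoder depends only on the seed and on input vectors before the current position.

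Fix $\mu$, which fixes $y$.
By independence, bilinearity and \eqref{eq:vector}, the mean output over $\lambda$ and $\lambda'$ is $\gamma^2M(y_i,y_i)$.
By \eqref{eq:stack}, the mean of this vector over $\mu$ is $\delta\gamma^2u^{(i)}_j$.
\end{proof}

\section{Amplifying the signal}\label{sec:amplify}

We start from a bounded polynomial that lengthens short vectors.
We make it multiaffine by comparing sampling with and without replacement, as in the finite de Finetti theorem \cite{DF80}.

\begin{lemma}[Amplification]\label{lem:amplify}
For each $\gamma\in(0,1]$ there is an integer $s$, depending only on $\gamma$, such that every $(r,d,N,q,\gamma)$-code yields an $(sr,d,N,q,1/2)$-code.
\end{lemma}

\begin{proof}
Choose an integer $k\ge1$ with $\kappa=(2k+1)^{-1/2}\le\gamma$, and decrease the signal to $\kappa$.
The function $x(1-x^2)^k$ attains its maximum on $[0,1]$ at $x=\kappa$.
Call this maximum $\alpha$, and define the multiaffine map
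\begin{equation}
 F(v_0,\dots,v_{2k})=\frac{v_0}\alpha\prod_{i=1}^k\big(1-\inner{v_{2i-1}}{v_{2i}}\big)\ .
\end{equation}
For arguments in the unit ball, and for a unit vector $u$,
\begin{equation}\label{eq:F}
 \norm{F(v_0,\dots,v_{2k})}\le2^k/\alpha\ ,\qquad\norm{F(v,\dots,v)}\le1\ ,\qquad F(\kappa u,\dots,\kappa u)=u\ .
\end{equation}

Let $s=\lceil\binom{2k+1}22^{k+1}/\alpha\rceil$, which exceeds $2k$.
Let $M(v_1,\dots,v_s)$ be the average of $F(v_{i_0},\dots,v_{i_{2k}})$ over all tuples of distinct indices.
Since the indices are distinct, $M$ is multiaffine.
Let $M'$ be the average over the remaining tuples, which make up a fraction $\zeta\le\binom{2k+1}2/s$ of all tuples.
With $\bar v=\frac1s\sum_iv_i$, the average over all tuples is
\[
 (1-\zeta)M+\zeta M'=F(\bar v,\dots,\bar v)\ .
\]
For arguments in the unit ball, \eqref{eq:F} now gives
\[
 \norm M\le1+\zeta\norm{M-M'}\le1+\zeta\,2^{k+1}/\alpha\le2\ .
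\]

Encode the input $s$ times with independent seeds, and combine the $s$ decoders using Lemma~\ref{lem:combine} with the map $M/2$.
By independence, the mean output at position $t$ is $\frac12M(\kappa u_t,\dots,\kappa u_t)=\frac12u_t$.
\end{proof}

\section{Superpolynomial regret when learning separable states}\label{sec:main}

We first remove the shared randomness by Newman's sampling argument \cite{New91}.

\begin{lemma}\label{lem:newman}
If an $(r_0,d_0,N,1,1/2)$-code exists, then a witness code of length $N$ exists for all $r\ge r_0$ and $d\ge256Nd_0$.
\end{lemma}

\begin{proof}
Unit vectors in $\R$ are signs, and a decoder with values in $\R$ has the form $X\mapsto\inner WX$ with $\sepnorm W\le1$.
The given code thus satisfies $\E_\lambda\inner{W_{\lambda,z_{<t}}}{\sigma_{\lambda,z}}=z_t/2$.
Draw $L=256N$ independent seeds and put
\[
 \sigma_z=\frac1L\sum_{i=1}^Le_ie_i^*\otimes\sigma_{\lambda_i,z}\ ,\qquad W_y=\sum_{i=1}^Le_ie_i^*\otimes W_{\lambda_i,y}\ .
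\]
The new register $\C^L$ belongs to the first party, so $\sigma_z$ is separable.
The diagonal blocks of any state of the first party are positive semidefinite, and their traces sum to one.
The value of $W_y$ on a product state is therefore a convex combination of numbers in $[-1,1]$.

The quantity $\inner{W_{z_{<t}}}{\sigma_z}$ is an average of $L$ independent variables in $[-1,1]$.
By Hoeffding's inequality, \eqref{eq:code} fails for a given pair $(z,t)$ with probability at most $2e^{-L/128}=2e^{-2N}$.
There are $N2^N$ pairs, and $2N2^Ne^{-2N}\le4^Ne^{-2N}<1$.
Hence some choice of seeds works for all of them.

Finally, embed each local space into $\C^d$ and extend $W_y$ by zero.
This preserves the bound on product states, since compressing a product state gives a product of positive operators of trace at most one.
Any additional parties receive a fixed state, and $W_y$ acts on them as the identity.
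\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:codes}]
For (a), take $b=9\cdot2^h$ in \eqref{eq:parameters}.
Start with Corollary~\ref{cor:base} for $q=g^{(h-1)m}$, and apply Lemma~\ref{lem:compose} repeatedly.
For $j=1,\dots,h$ this gives a code with parameters
\begin{equation}
 \big(2^{j-1},\ g^{hm},\ m^j,\ g^{(h-j)m},\ \delta^{2^j-1}\big)\ .
\end{equation}
Since $\delta=(1+3/b)^{-2}\ge e^{-6/b}$, the signal at $j=h$ is at least $e^{-2/3}>1/2$.
We decrease it to $1/2$.
We also have $g\le2^{2h+7}\le2^{9h}$ and $m\le2^m$, so
\[
 256\,m^hg^{hm}\le2^{8+hm+9h^2m}\le2^{18h^2m}\ .
\]
Lemma~\ref{lem:newman} proves (a).

For (b), take $b=1$, so that $g=3$ and $\delta=1/16$.
Let $s$ be the integer of Lemma~\ref{lem:amplify} for $\gamma=1/64$, and set $\beta=2s$.
Use the same recursion, but amplify the signal to $1/2$ after every level.
Before amplification, the signal is $1/16$ at the first level and $\delta/4=1/64$ at each later level.
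Hence $s$ copies suffice every time.
We arrive at an $(s(2s)^{h-1},3^{hm},m^h,1,1/2)$-code.
It has at most $\beta^h$ parties, and $256\,m^h3^{hm}\le2^{8+3hm}\le2^{11hm}$.
Lemma~\ref{lem:newman} proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N=0$, the adversary plays the zero loss.
Otherwise, apply Proposition~\ref{prop:codes}(a) with $m=\lfloor\log_2d/(18h^2)\rfloor$.
This gives a tree of depth $N$ and margin $3/16$, and Lemma~\ref{lem:tree} gives the regret bound.
Taking $T=N$ shows that $\Lambda\ge N/256$.
If $r=\log_2d=\sqrt n$, then $h\ge\frac12\log_2n$ and $m=n^{1/2-o(1)}$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The upper bound is Lemma~\ref{lem:upper}.
For \eqref{eq:dich}, let $\beta$ be as in Proposition~\ref{prop:codes}, and take $h=\lfloor\log_\beta r\rfloor$ and $m=\lfloor a/11\rfloor$.
Then $2^{11hm}\le r^a\le d$, so part (b) of that proposition applies.
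As above, $\Lambda\ge m^h/256$.
Since $r\ge\beta$, we have $h\ge\frac12\log_\beta r$, and \eqref{eq:dich} holds with $c=1/(2\ln\beta)$.

Now suppose that $r\ge\max\{2,\log_2d\}$, so that $r\le n\le r^2$.
If $d\le n^{O(1)}$, the upper bound is polynomial in $n$.
Otherwise, $a=\ln d/\ln r$ tends to infinity along a subsequence.
Along it $d\to\infty$, and hence $r\to\infty$.
Then \eqref{eq:dich} gives $\ln\Lambda/\ln n\to\infty$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:tensor}}\label{app:tensor}

We use two standard facts.
By the Sudakov--Fernique inequality, if all increments of one centered Gaussian process have variance at most those of another, then its expected supremum is at most that of the other \cite[Theorem~7.2.11]{Ver18}.
By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$ \cite[Section~3.7]{BLM13}.

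Let $\Gamma_1,\dots,\Gamma_q$ be $b^2p\times p$ matrices with independent standard Gaussian entries, and let $\Gamma(v)=\sum_iv_i\Gamma_i$.
Let $Z$ be the maximum of $\inner y{\Gamma(v)x}$ over unit vectors $v,x,y$.
Suppose that two such triples have inner products $c_1,c_2,c_3$ in their three coordinates.
The corresponding increment has variance
\[
 2(1-c_1c_2c_3)=2\big[(1-c_1)+c_1(1-c_2)+c_1c_2(1-c_3)\big]\le\sum_{i=1}^32(1-c_i)\ .
\]
The right side is the increment variance of $\inner{\eta_1}v+\inner{\eta_2}x+\inner{\eta_3}y$, where the $\eta_i$ are independent standard Gaussian vectors.
Hence $\E Z\le\sqrt q+\sqrt p+b\sqrt p\le(b+2)\sqrt p$.
Since $Z$ is a $1$-Lipschitz function of the entries,
\[
 \E Z^2\le(b+2)^2p+1\le(b+3)^2p\ .
\]
Let $Q$ be the sum of the squares of all entries.
Then $\E Q=b^2p^2q\ge\delta qp\,\E Z^2$, and $Q>0$ almost surely.
So some realization has $Q>0$ and $Q\ge\delta qpZ^2$.
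For it, $G=\sqrt{\delta qp/Q}\ \Gamma$ has both required properties.
\qed

\section{Some useful bounds on regret}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Run Algorithm~\ref{alg}.
Each sign $\theta_t$ is independent of the current co-object and prediction, so the learner's expected loss is zero.
Extend $(z_1,\dots,z_{N'})$ arbitrarily to a string $z$ of length $N$.
By \eqref{eq:tree}, the total loss of $\sigma_z$ is at most $-\varepsilon\sum_j|S_j|$.
A sum of $\tau$ uniform signs has expected absolute value at least $\sqrt{\tau/2}$ \cite{Sza76}, and $\tau\ge T/(2N')$.
The expected regret is therefore at least $\varepsilon N'\sqrt{\tau/2}\ge\frac\varepsilon2\sqrt{N'T}$.
\end{proof}

\begin{lemma}\label{lem:finite}
Suppose that $\mcl K\subseteq\conv\mcl V$ for a finite set $\mcl V$, and that $|\inner EV|\le L$ for all $E\in\mcl E$ and $V\in\mcl V$.
Then $\mcl R_T^*\le2L\sqrt{T\ln|\mcl V|}$.
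\end{lemma}

\begin{proof}
Consider the compact convex set of probability distributions on $\mcl V$ whose mean lies in $\mcl K$.
The learner chooses such a distribution and plays its mean.
The losses are convex and $L$-Lipschitz in the $\ell_1$ norm of the distribution.
Negative Shannon entropy is $1$-strongly convex in this norm and has range at most $\ln|\mcl V|$.
With this regularizer and step size $\eta$, regularized follow-the-leader has regret at most $\eta^{-1}\ln|\mcl V|+\eta L^2T$ \cite[Theorem~2.11]{Sha12}.
Optimizing $\eta$ gives the claim.
\end{proof}

\begin{lemma}\label{lem:upper}
For all $r$ and $d$, we have $\Lambda(r,d)\le48\,rd\ln(9r)$.
\end{lemma}

\begin{proof}
By the volume bound, the unit sphere of $\C^d$ has a $1/(4r)$-net with at most $(1+8r)^{2d}$ points.
Let $\mcl N$ be the set of the corresponding pure states, and let $\mcl Q=\conv(\mcl N\cup-\mcl N)$.
Let $\mcl B$ be the trace-norm unit ball of $\Herm(\C^d)$, which is the convex hull of the pure states and their negatives.
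Since $\trnorm{xx^*-yy^*}\le2\norm{x-y}$ for unit vectors, we have $\mcl B\subseteq\mcl Q+\frac1{2r}\mcl B$.
Comparing support functions gives $(1-\frac1{2r})\mcl B\subseteq\mcl Q$.
As $(1-\frac1{2r})^r\ge\frac12$, the set $\SEP(r,d)$ lies in the convex hull of
\[
 \mcl V=\{\pm2\,\nu_1\otimes\cdots\otimes\nu_r:\nu_i\in\mcl N\}\ .
\]
Apply Lemma~\ref{lem:finite} with $L=2$ and $\ln|\mcl V|\le\ln2+2rd\ln(1+8r)\le3rd\ln(9r)$.
\end{proof}

\end{document}
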